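# THE PRICE OF REPLICABILITY WITH A FEW SHARED BITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two laboratories that share a random seed can calibrate identical prediction sets from independent data, but a mismatch probability $\rho$ multiplies their sample size by $1/\rho^2$. We determine what becomes of this price when they may also share one letter from an alphabet of size $k$. The same answers hold if they do not communicate and instead tolerate $k$ versions of the output. We prove three results. First, for every finite statistical task the optimal failure probability is either exponentially small in the sample size $n$ or of exact order $n^{-j/2}$, where the integer $j\ge k$ is the dimension of the first topological obstruction to solving the task. Second, the homotopy groups of spheres decide which integers occur. With three bits, some tasks have optimal rate $n^{-11/2}$ and some have $n^{-7}$, but none has $n^{-6}$. Third, for class-conditional conformal calibration with $d\ge k$ classes, coverage accuracy $\varepsilon$ and small $\rho$, the optimal sample size per class is $kd\,\alpha(1-\alpha)\,\varepsilon^{-2}\rho^{-2/k}$ up to universal constants. Each laboratory keeps its own coverage guarantee. The upper bound comes from a black-box transformation of replicable algorithms, under which one bit reduces $1/\rho^2$ to $1/\rho$.

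## 1 INTRODUCTION

An auditor who reruns a conformal calibration on fresh data does not recover the vendor's prediction sets. Anonymous (2026) asks what two analysts have to share for their sets to coincide, and what each kind of sharing costs. That paper shows that sharing nothing fails. A seed succeeds at an over-coverage of order $1/(\rho\sqrt n)$, which is optimal for threshold rules. A public sample, or *pilot*, removes the factor $1/\rho$, but its own sampling error then enters the over-coverage.

The seed and the pilot differ in that only the pilot carries information about the population. We ask what a small, fixed amount of such information buys. After seeing its data, one analyst may publish a *letter* from $\{1,\dots,k\}$. The case $k=1$ is ordinary replicability, and $b$ bits give $k=2^b$. A letter is too short to carry a cutoff, but it can say which of $k$ agreed roundings to use. Alternatively the analysts stay silent, and their outputs must fall in a common list of $k$, as when a cache stores $k$ versions. Our results cover both readings, and our lower bounds also allow interaction.

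- *Every finite task.* The optimal failure probability is $\Theta(n^{-j/2})$ or exponentially small, according to one topological index $j$ (Theorem 1). The same alternative holds for every continuous loss on compact spaces, at all but countably many tolerances (Corollary 1).
- *The possible rates.* An integer $j$ is the index of some task if and only if a wedge of $(k-1)$-spheres can have nonzero $\pi_{j-1}$ (Theorem 2).
- *A general protocol.* A locally valid rule with constant replicability on $n_0$ samples yields a $k$-letter protocol with failure $\rho$ on $O(n_0k\rho^{-2/k})$ samples (Theorem 3).
- *Calibration.* For $d$ class-wise thresholds this protocol is optimal in $k,d,\alpha,\varepsilon$ and $\rho$ simultaneously, with no logarithmic loss (Theorems 4 and 5, Table 1). A small pilot makes the result distribution-free.

Table 1: **Letters and the cost of identity.** Here $\sigma=\sqrt{\alpha(1-\alpha)/n}$, with $n$ scores per class. Section 6 gives the ranges of the parameters.

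| Shared | Classes | Coverage error | Source |
|---|---|---|---|
| Seed | $1$ | $\Theta(\sigma/\rho)$ | Anonymous (2026) |
| Seed, one bit | $d\ge2$ | $\Theta(\sigma\sqrt{d/\rho})$ | Corollary 3 |
| Seed, $k$ letters | $d\ge k$ | $\Theta(\sigma\sqrt{kd}\,\rho^{-1/k})$ | Corollary 3 |
| $d+1$ letters | $d$ | $O(\sigma d\sqrt{\log(2d/\rho)})$ | Staggered grids, Proposition 1 |

**Related work.** Impagliazzo et al. (2022) defined replicability and proved the $1/\rho^2$ bound for a coin. They also amplified replicability by comparing output frequencies with random thresholds, which Algorithm 1 does in $k$ parallel streams. Hopkins et al. (2024) related replicability to isoperimetry and settled $d$ coins with $k=1$ up to logarithms. Like them, we use the rounding of Kindler et al. (2008).

Lists have been studied mainly without a seed. For $d$ coins, $d+1$ outputs are necessary and sufficient (Dixon et al., 2023), and Chen et al. (2026) found the sample complexity for $k\ge d+1$ up to logarithms. We use the same change of measure as they do, in the range $k\le d$ where seedless rules do not exist. Papamichalis et al. (2026) gave a seedless list of two for one conformal threshold. Chase et al. (2023; 2024) and Blondal et al. (2025) tied the least seedless list size to covers of the space of distributions. The exponential case of Theorem 1 is in substance their criterion. The polynomial rates and their classification are, to our knowledge, new.

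Our proofs borrow several ideas. Random projection onto a skeleton is due to Federer & Fleming (1960), and obstructions on skeleta play a similar part for Sobolev maps (Hang & Lin, 2003). The interpolation in Appendix F is a piecewise linear soft-max in the manner of Epasto et al. (2020). One-bit rounding hints are familiar from lattice key exchange (Peikert, 2014).

## 2 PRELIMINARIES

**Tasks.** A task consists of a class $\mathcal P$ of laws, a standard Borel output space $\mathcal Y$, and a set $V(P)\subseteq\mathcal Y$ of *acceptable* outputs for each $P\in\mathcal P$. Analysts $A$ and $B$ hold independent inputs $\mathcal D_A,\mathcal D_B$, each made of $n$ i.i.d. observations from $P$ and private coins. They share an independent seed $r$ whose law does not depend on $P$. All rules are jointly measurable.

**Definition 1 (Letters and lists).** *A* $k$-letter protocol *is a communication protocol with at most $k$ transcripts for each seed. Thus, given $r$, the input pairs are partitioned into at most $k$ rectangles $A_t\times B_t$, on which the outputs are $Y_A=f_t(\mathcal D_A)$ and $Y_B=g_t(\mathcal D_B)$. It is* one-way *if only $A$ speaks. It* fails *unless $Y_A=Y_B\in V(P)$.*

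*A* $k$-list rule *computes $Y$ from one input and the seed. Its failure probability is $\mathbb E_r\,e(P,r)$, where*
$$e(P,r):=\min\{\mathbb P(Y\notin L\mid r):\ L\subseteq V(P),\ |L|\le k\}.$$

If a list rule has failure probability $\rho$, then $M$ silent analysts deploy at most $k$ distinct outputs, all acceptable, with probability at least $1-M\rho$. When there is a pilot, we condition on it together with the seed.

**Lemma 1 (Letters give lists).** *A $k$-letter protocol on $n$ samples with failure probability $\rho$ gives a $k$-list rule on $2n$ samples with failure probability at most $3\rho/2$. If the protocol is one-way, $n$ samples suffice. (Proof: Appendix A.)*

We therefore prove upper bounds for one-way protocols and lower bounds for list rules. We write $\rho_k(n)$ for the minimax failure probability in any one of the three models: one-way protocols, general protocols or list rules. Every statement about $\rho_k(n)$ holds in all three.

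**Finite tasks.** A task is *finite* if the following hold.

- The sample space and $\mathcal Y$ are finite.
- The class of laws is a compact polyhedron $\Theta$, meaning a finite union of polytopes.
- The sets $U_y:=\{\theta\in\Theta:y\in V(\theta)\}$ cover $\Theta$, and each is a finite union of sets cut out of $\Theta$ by finitely many strict affine inequalities.

Examples are realizable and agnostic PAC learning on a finite domain, testing between separated polyhedral hypotheses, and attaining regret below $\varepsilon$ for a loss matrix.

## 3 THE OPTIMAL RATE OF EVERY FINITE TASK

**Definition 2 (Index).** *A* $k$-selection *on $X\subseteq\Theta$ is a continuous map $g$ from $X$ to the probability vectors on $\mathcal Y$ such that each $g(\theta)$ is supported on at most $k$ elements of $V(\theta)$. The* index *$j_k$ is the least dimension of a compact polyhedron $X\subseteq\Theta$ that has no $k$-selection. It is $\infty$ if $\Theta$ has one.*

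The index involves neither samples nor algorithms.

**Theorem 1 (Classification).** *For every finite task and every $k\ge1$ there are $c,C>0$ such that the following hold for all $n\ge1$.*

(i) *If $j_k<\infty$, then*
$$c\,n^{-j_k/2}\ \le\ \rho_k(n)\ \le\ C\,n^{-j_k/2}.$$

(ii) *If $j_k=\infty$, then $\rho_k(n)\le Ce^{-cn}$, and no seed is needed.*

(iii) Local validity. *The upper bounds are attained by one-way protocols with the following property. With probability at least $1-Ce^{-cn}$ over an analyst's own sample, its output is acceptable for every seed and every letter. (Proof: Appendix B.)*

**Why the exponent is an integer.** For a fixed seed, a rule is unreliable near certain laws, such as those on a grid boundary. These laws must meet every polyhedron that has no $k$-selection. At the resolution of $n$ samples, a $j$-dimensional polyhedron consists of about $n^{j/2}$ points, so one of them is hit with probability of order at least $n^{-j/2}$. Conversely, the seed can define a random projection of $\Theta$ onto its $(j-1)$-skeleton, where a selection exists. This projection is singular only in codimension $j$.

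**Corollary 1 (Continuous losses).** *Let $\ell$ be a continuous loss on a product $\mathcal Y\times\mathcal X$ of compact metric spaces, and let $\mathcal P$ contain all laws on $\mathcal X$. Call $y$ acceptable if $\mathbb E_P\ell(y,X)<\min_{y'}\mathbb E_P\ell(y',X)+\varepsilon$. For every $k$ and all but countably many $\varepsilon>0$, either $\rho_k(n)=\Theta(n^{-j/2})$ for an integer $j$ that is the index of a finite task, or $\rho_k(n)\le Ce^{-cn}$. (Proof: Appendix B.)*

## 4 WHICH RATES OCCUR

**Theorem 2 (The possible indices).** *Let $k,j\ge1$ be integers. Some finite task has $j_k=j$ if and only if $\pi_{j-1}(W)\ne0$ for some finite wedge $W$ of $(k-1)$-spheres, where $\pi_0\ne0$ means disconnected. The task can be chosen with $\Theta$ the whole probability simplex and every $U_y$ convex. (Proof: Appendix C.)*

**Corollary 2 (Allowed and forbidden rates).** *Every finite task has $j_k\ge k$. Moreover:*

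(i) *For $k=1$ and $k=2$, the only finite index is $j_k=k$.*

(ii) *For $k=3$, every integer $j\ge3$ occurs.*

(iii) *For $k\ge8$, the indices $k,\dots,k+3$ and $k+6$ occur, while $k+4$ and $k+5$ do not. (Proof: Appendix C.)*

By (i), a finite task that cannot be solved with $O(\log(1/\rho))$ samples costs exactly $\Theta(\rho^{-2})$ with a seed alone. With one bit added it costs either $\Theta(\rho^{-1})$ or $O(\log(1/\rho))$. The natural guess that $k$ letters always give $\rho^{-2/k}$ or a logarithm is false. The Hopf map $S^3\to S^2$ yields a task with four outputs whose optimal three-letter rate is $n^{-2}$. Part (iii) holds because the fourth and fifth stable homotopy groups of spheres vanish.

## 5 A PROTOCOL FOR EVERY REPLICABLE TASK

The next result needs no finiteness, and its constant is universal.

> **Algorithm 1** Announcing the safest of $k$ streams
>
> **Require:** A base rule on $n_0$ samples, and $T$ batches of $n_0$ samples per analyst. The seed supplies independent base seeds $r_{t,i}$ and thresholds $u_{t,i}\sim\mathrm{Unif}[0.6,0.8]$ for $t\le k$ and $i\ge1$.
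>
> 1. Each analyst runs the base rule with seed $r_{t,i}$ on its $T$ batches. Let $\hat f_{t,i}$ be the largest relative frequency of an output.
> 2. Stream $t$ stops at the first $i\le T$ with $\hat f_{t,i}>u_{t,i}$. Its *candidate* is the majority output at that step. Its *margin* is the minimum of $|\hat f_{t,i}-u_{t,i}|$ up to and including that step. A stream that does not stop has margin $0$ and a default candidate.
> 3. Analyst $A$ announces its stream of largest margin. Each analyst outputs its own candidate from that stream.

**Theorem 3 (Amplification with letters).** *Fix a task and a law $P$. Suppose that two runs of the base rule with a common seed differ with probability at most $1/20$. Let $\delta$ be the probability of drawing a base seed under which the output is unacceptable with probability above $1/2$. Then Algorithm 1 fails with probability at most*
$$(Ck/T)^{k/2}+2k\delta,$$
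*where $C$ is universal. (Proof: Appendix D.)*

A rule that is valid for every seed has $\delta=0$. In general, $\delta$ is at most twice the base rule's error probability. Taking $k=\lceil\log(1/\rho)\rceil$ shows that about $\log_2\log(1/\rho)$ bits reduce the overhead from $\rho^{-2}$ to $O(\log(1/\rho))$.

## 6 CLASS-CONDITIONAL CALIBRATION

There are $d$ classes with continuous score distribution functions $F_1,\dots,F_d$, and each analyst has $n$ independent scores from each class. A threshold vector $\tau$ deploys the sets $\{c:s(x,c)\le\tau_c\}$. The split-conformal cutoff $\widetilde\tau_c$ is the order statistic of rank $\lceil(1-\alpha)(n+1)\rceil$ in class $c$ (Vovk, 2012). Put $p:=1-\alpha$ and $v:=\alpha(1-\alpha)$, and fix $0<\varepsilon\le v/4$ and $0<\rho\le1/2$. We call $\tau$ acceptable if $|F_c(\tau_c)-p|\le\varepsilon$ for all $c$. In this section $C$ and $c_0$ are universal constants. We treat two regimes.

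- **(S)** There is no pilot, and each $F_c$ has a density on $[0,1]$ with values in $[\frac12,2]$.
- **(P)** The $F_c$ are arbitrary continuous laws. The analysts share an independent pilot of $n_p\ge C\varepsilon^{-1}\sqrt d\,\log(d/(\varepsilon\rho))$ scores per class.

**Theorem 4 (Calibration with $k$ letters).** *In either regime and for every $k\ge1$, if $n\ge Ckd\,v\,\varepsilon^{-2}\rho^{-2/k}$, there is a one-way $k$-letter protocol with the following properties.*

(i) Local validity. *For every seed, pilot and letter, each analyst deploys $\tau_c\ge\widetilde\tau_c$. Its marginal coverage in each class is therefore at least $1-\alpha$.*

(ii) Identity. *With probability at least $1-\rho$, both analysts deploy the same $\tau$, and $p\le F_c(\tau_c)\le p+\varepsilon$ for all $c$. (Proof: Appendix E.)*

**Theorem 5 (Lower bound).** *Let $1\le k\le d$. Suppose that a $k$-letter protocol or $k$-list rule uses a seed and a pilot of $n_p\ge0$ scores per class, and fails with probability at most $\rho$ on all the laws of regime (S). Then*
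$$\rho^{1/k}\ \ge\ c_0\,e^{-32n_p\varepsilon^2/v}\,\min\Big\{1,\ \frac1\varepsilon\sqrt{\frac{kd\,v}{n}}\Big\}.$$
*(Proof: Appendix F.)*

If $n_p\le v/\varepsilon^2$ and $\rho^{1/k}$ is below a small constant, the minimum must be attained by its second term. Together with Theorem 4 this gives the exact order.

**Corollary 3 (Sample complexity).** *Let $k\le d$ and $\rho\le e^{-Ck}$. In regime (S), and in regime (P) with $n_p\le v/\varepsilon^2$, the optimal sample size per class is, up to universal constants,*
$$\frac{kd\,\alpha(1-\alpha)}{\varepsilon^2\,\rho^{2/k}}.$$

The condition on $n_p$ says that the pilot is too small to calibrate even one class reliably on its own.

**Why the lower bound grows with $d$.** Each choice of $k$ classes gives a $k$-dimensional cube of laws on which the rule must be unreliable somewhere. This already gives the exponent $1/k$. The factor $kd$ comes from adding up all $\binom dk$ choices. We express each as a principal minor of one Jacobian, and the Cauchy–Binet formula limits how much a single unreliable law can contribute to their sum.

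The restriction $k\le d$ is necessary. The next statement is the classical staggered-grid construction, in line with the lists of Dixon et al. (2023) and Papamichalis et al. (2026).

**Proposition 1 (One more letter).** *With $d+1$ letters and no seed, $n\ge Cd^2v\,\varepsilon^{-2}\log(2d/\rho)$ suffices for local validity and failure probability $\rho$. This holds in regime (S), and in regime (P) with $d$ in place of $\sqrt d$ in the pilot size. (Proof: Appendix E.)*

## 7 CONCLUSION

The factor $1/\rho^2$ is the first member of a family of prices. With $k$ letters or $k$ tolerated outputs, a finite task costs $\rho^{-2/j}$ samples or only a logarithm, and topology determines $j$. For calibration with $d\ge k$ classes the exponent is $j=k$, and Corollary 3 gives the dependence on every other parameter.

The results have limits. The constants of Theorem 1 depend on the task, and message length is counted in the worst case. Theorem 5 concerns threshold outputs, and it is matched only when $k$ is at most a constant times $\log(1/\rho)$. The rounding behind Theorem 4 takes time exponential in $d$. We have not optimized constants, and we report no experiments.

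# APPENDIX

The values of $c$ and $C$ may change from line to line. They may depend on the task and on $k$ in Appendices B and C, and they are universal afterwards. Other letters introduced in a proof are local to it.

## A PROOF OF LEMMA 1

Fix $P$ and everything shared, and let $f$ be the conditional failure probability. Put
$$a_{t,y}:=\mathbb P(\mathcal D_A\in A_t,\ f_t(\mathcal D_A)=y),\qquad b_{t,y}:=\mathbb P(\mathcal D_B\in B_t,\ g_t(\mathcal D_B)=y),$$
and $w_{t,y}:=a_{t,y}b_{t,y}$. Two independent variables coincide with positive probability only at atoms, so $\sum_t\sum_{y\in V(P)}w_{t,y}=1-f$. Let $y_t$ maximize $w_{t,y}$ over $V(P)$. For every other $y\in V(P)$,
$$2w_{t,y}\le2\sqrt{w_{t,y}w_{t,y_t}}\le a_{t,y}b_{t,y_t}+a_{t,y_t}b_{t,y}.$$
Summed over $t$ and these $y$, the right side is at most $\mathbb P(Y_A\ne Y_B)\le f$. Hence $\sum_tw_{t,y_t}\ge1-3f/2$. So $Y_A$ lies in the acceptable list $\{y_t\}_t$ with at least this probability. A single analyst can compute $Y_A$ by simulating both parties on $2n$ samples, or on $n$ samples if the protocol is one-way. Average over what is shared. □

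## B PROOFS FOR SECTION 3

**Triangulations.** Every compact polyhedron $X\subseteq\Theta$ has a finite linear triangulation in which each affine function defining the task has constant sign on the relative interior of each simplex. We call such a triangulation *adapted*. Let $s(\theta)$ be the smallest closed simplex containing $\theta$. Then
$$\theta'\in s(\theta)\quad\Longrightarrow\quad V(\theta')\subseteq V(\theta).\tag{1}$$
Indeed, an open set $U_y$ that contains $\theta'$ meets the relative interior of $s(\theta)$, on which $V$ is constant. We write $K^{(i)}$ for the $i$-skeleton of a triangulation $K$.

**Lemma 2 (Lower bound).** *If a $j$-dimensional compact polyhedron $X\subseteq\Theta$ has no $k$-selection, then every $k$-list rule has worst-case failure probability at least $cn^{-j/2}$.*

*Proof.* Take an adapted triangulation of $X$ and put $\eta:=1/(8k)$. Let $\theta,\theta'$ lie in one simplex, with barycentric coordinates $\lambda,\lambda'$. One can sample from $\theta$ by drawing a vertex from $\lambda$ and then an observation from that vertex. Data processing and the Hellinger bound give
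$$\mathrm{d_{TV}}(\theta^{\otimes n},\theta'^{\otimes n})\le\sqrt n\,\|\sqrt\lambda-\sqrt{\lambda'}\|_2.$$
The vectors $\sqrt\lambda$ lie on a unit sphere of dimension at most $j$. Choose a net in each closed simplex and let $\mathcal N$ be their union. We obtain $|\mathcal N|\le Cn^{j/2}$, and every $\theta\in X$ has some $\theta'\in\mathcal N\cap s(\theta)$ for which the distance above is at most $\eta$.

Fix a seed $r$. Let $\varphi_y(\theta)$ be the conditional probability of output $y$, which is a polynomial in $\theta$. Suppose that $e(\theta',r)\le\eta$ throughout $\mathcal N$. Given $\theta\in X$, let $L$ be the optimal list of its net point. By (1), $L\subseteq V(\theta)$, and $L$ has probability at least $1-2\eta$ under $\theta$. Outputs outside $L$ therefore have $\varphi_y(\theta)\le2\eta$, while some member of $L$ has $\varphi_y(\theta)\ge(1-2\eta)/k>2\eta$. It follows that
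$$g_y(\theta):=\frac{(\varphi_y(\theta)-2\eta)_+}{\sum_{y'}(\varphi_{y'}(\theta)-2\eta)_+}$$
is a $k$-selection on $X$, a contradiction. Hence $\sum_{\theta'\in\mathcal N}e(\theta',r)>\eta$ for every seed. Taking expectations, some $\theta'$ has failure probability at least $\eta/|\mathcal N|$. □

**Lemma 3 (Upper bound).** *Let $K$ be an adapted triangulation of $\Theta$ and let $j\ge1$. If $K^{(j-1)}$ has a $k$-selection, some one-way $k$-letter protocol fails with probability at most $Cn^{-j/2}$. If $\Theta$ has a $k$-selection, some seedless one fails with probability at most $Ce^{-cn}$. Both satisfy Theorem 1(iii).*

*Proof.* Let $K$ have $N$ vertices and barycentric coordinate functions $\lambda_z$. These are Lipschitz, because they extend to piecewise linear functions on the probability simplex. Each analyst computes a point $\hat\theta\in\Theta$ nearest to its empirical law. Its distance from the true law $\theta$ is at most twice that of the empirical law. By Hoeffding's inequality, $\Delta:=\max_z|\lambda_z(\hat\theta)-\lambda_z(\theta)|$ satisfies
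$$\mathbb P(\Delta>t)\le Ce^{-cnt^2}\qquad(t>0).\tag{2}$$

*Step 1: A random projection onto the skeleton.* Put $\beta:=1/(4N)$. The seed consists of independent $\xi_z\sim\mathrm{Unif}[\beta,2\beta]$, one per vertex. For $x\in\Theta$ let $a_z(x):=\lambda_z(x)-\xi_z$, and sort these numbers as $a_{(1)}\ge a_{(2)}\ge\cdots$, with $a_{(i)}:=-\infty$ for $i>N$. Note that $a_{(1)}\ge2\beta$. Define
$$\mu:=\max\{0,a_{(j+1)}\},\qquad w_z:=(a_z-\mu)_+,\qquad Z:=\sum_zw_z,\qquad R(x):=\frac1Z\sum_zw_z\,z.$$
If $Z(x)=0$, let $R(x)$ be the first vertex that maximizes $a_z$. In both cases $R(x)$ is a convex combination of at most $j$ vertices, each with $\lambda_z(x)>\beta$. Thus $R(x)\in K^{(j-1)}$. If $\Delta\le\beta$, the vertices used by $R(\hat\theta)$ belong to $s(\theta)$, so (1) gives
$$V(R(\hat\theta))\subseteq V(\theta)\quad\text{for every seed.}\tag{3}$$

*Step 2: The singular set has codimension $j$.* Let $t<2\beta$ and suppose $Z(\theta)\le t$. Then $a_{(1)}-\mu\le t<a_{(1)}$, so $\mu=a_{(j+1)}$. Hence some vertex $z$ and $j$ other vertices $z'$ satisfy $a_{z'}\in[a_z-t,a_z]$. Conditioning on $\xi_z$ and taking a union bound gives
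$$\mathbb P_\xi(Z(\theta)\le t)\le N^{j+1}(t/\beta)^j.\tag{4}$$
For $t\ge2\beta$ this bound is trivial.

*Step 3: Stability away from the singular set.* We have $|w_z(\hat\theta)-w_z(\theta)|\le2\Delta$. If $2N\Delta<Z(\theta)$, then $Z(\hat\theta)>0$, and the normalized weight vectors differ by at most $4N\Delta/Z(\theta)$ in $\ell_1$. The $k$-selection $g$ on $K^{(j-1)}$ is uniformly continuous. So there is $c_1>0$, independent of $\theta$, $n$ and the seed, such that
$$\Delta<c_1Z(\theta)\quad\Longrightarrow\quad\|g(R(\hat\theta))-g(R(\theta))\|_\infty<\frac1{4k^2}.\tag{5}$$

*Step 4: The letter.* We use the standard colouring of a barycentric subdivision. Each analyst computes $q:=g(R(\hat\theta))$. Its sorted entries, padded with zeros, satisfy $q_{(1)}\ge1/k$ and $q_{(k+1)}=0$. Analyst $A$ announces a $t\le k$ with $q_{(t)}-q_{(t+1)}\ge1/k^2$. Each analyst takes the outputs carrying its own $t$ largest entries, discards those of weight zero, and returns the first remaining one in a fixed order of $\mathcal Y$.

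The output always lies in the support of $q$, so (2) and (3) prove Theorem 1(iii). If the premise of (5) holds for both analysts, their vectors differ by less than $1/(2k^2)$ in each entry. Their top $t$ outputs then coincide and all have positive weight, so they return the same output. The seed is independent of $\Delta$, so (2) and (4) bound the failure probability by
$$\mathbb P(\Delta>\beta)+2\,\mathbb P(Z(\theta)\le\Delta/c_1)\le Ce^{-cn}+C\,\mathbb E\Delta^j\le Cn^{-j/2}.$$

If $g$ is defined on all of $\Theta$, use the same construction with $\xi_z:=\beta$ and $\mu:=0$. Then $Z\ge2\beta$ everywhere, and (2) gives an exponential bound. □

**Proof of Theorem 1.** Finite sets of laws have selections, so $j_k\ge1$. If $j_k=j<\infty$, then $K^{(j-1)}$ has a $k$-selection by minimality of $j$, and some $j$-dimensional polyhedron has none. Apply Lemmas 3 and 2. If $j_k=\infty$, apply the second part of Lemma 3. Lemma 1 transfers the bounds between the three models. □

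**Proof of Corollary 1.** Write $\rho(n;\varepsilon)$ for the minimax failure probability at tolerance $\varepsilon$. Fix $0<a<b$ and put $\eta:=(b-a)/4$. Partition $\mathcal X$ and $\mathcal Y$ into finitely many Borel cells such that $\ell$ varies by at most $\eta$ on each product of cells. Choose one representative per cell. Let $\mathcal T_{a,b}$ be the finite task on the representatives with tolerance $(a+b)/2$, and let $J(a,b)$ be its index.

Replacing observations and outputs by their representatives changes every regret by at most $2\eta$. A solution at tolerance $a$ therefore solves $\mathcal T_{a,b}$, and a solution of $\mathcal T_{a,b}$ gives one at tolerance $b$. Hence
$$\rho(n;b)\le\rho^{\mathcal T_{a,b}}(n)\le\rho(n;a).$$
The function $J^+(\varepsilon):=\min\{J(a,b):\varepsilon\le a<b\}$ takes values in $\mathbb N\cup\{\infty\}$. Discard the smallest point of each of its level sets, where one exists. This removes countably many points. Any remaining $\varepsilon$ has some $\varepsilon'<\varepsilon$ with $J^+(\varepsilon')=J^+(\varepsilon)=:j$. Since $J(\varepsilon',\varepsilon)\ge j$, Theorem 1 gives the claimed upper bound at $\varepsilon$. If $j<\infty$, a pair $(a,b)$ attaining $J^+(\varepsilon)$ gives $\rho(n;\varepsilon)\ge\rho(n;a)\ge cn^{-j/2}$. □

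## C PROOFS FOR SECTION 4

Comparing the rates in Lemmas 2 and 3 shows that, for any adapted triangulation $K$ of $\Theta$,
$$K^{(i-1)}\text{ has a $k$-selection}\quad\Longrightarrow\quad j_k\ge i.\tag{6}$$
For a nonempty finite set $S$, let $\Sigma(S)$ be the space of probability vectors on $S$ with at most $k$ nonzero entries. This is the $(k-1)$-skeleton of a simplex. It is contractible if $|S|\le k$. Otherwise it is homotopy equivalent to a wedge of $\binom{|S|-1}{k}$ spheres of dimension $k-1$.

**Proof of Theorem 2.** *Step 1: Necessity.* Suppose that $j_k=j$ and that $\pi_{j-1}$ vanishes on all finite wedges of $(k-1)$-spheres. Let $g$ be a $k$-selection on $K^{(j-1)}$. Take a $j$-simplex $s$, and let $S$ be the value of $V$ on its relative interior. By (1), $g$ maps $\partial s$ into $\Sigma(S)$. This map is null-homotopic, so it extends to a map $s\to\Sigma(S)$. These extensions form a $k$-selection on $K^{(j)}$. Then (6) gives $j_k\ge j+1$, a contradiction.

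*Step 2: The task.* Suppose $\pi_{j-1}(W)\ne0$. For a large enough finite set $\mathcal Y$, the space $W$ is a retract of $\Sigma(\mathcal Y)$ up to homotopy. By simplicial approximation there are a triangulated $(j-1)$-sphere $T$ and a simplicial map $f:T\to\Sigma(\mathcal Y)$ that is not null-homotopic.

Take the vertex set of $T$ as the sample space, and let $\Theta$ be the simplex of all laws on it. Let $K$ be the triangulation of $\Theta$ by its faces, so that $T$ is a subcomplex of $K$. Define
$$V(\theta):=f(\operatorname{supp}\theta)\ \text{ for }\theta\in T,\qquad V(\theta):=\mathcal Y\ \text{ for }\theta\notin T.$$
Then $y\in V(\theta)$ if and only if $\theta(F)<1$ for every face $F$ of $T$ with $y\notin f(F)$. So the task is finite, each $U_y$ is convex, and $K$ is adapted.

*Step 3: Its index is $j$.* Suppose $g$ is a $k$-selection on $K^{(j)}$. For $\theta\in T$, both $g(\theta)$ and $f(\theta)$ lie in the simplex of $\Sigma(\mathcal Y)$ spanned by $f(\operatorname{supp}\theta)$. Hence $g|_T$ is homotopic to $f$ along straight lines. But the $j$-skeleton of a simplex is $(j-1)$-connected, so $T$ contracts within $K^{(j)}$ and $g|_T$ is null-homotopic. This contradiction shows $j_k\le j$.

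The sphere $T$ is $(j-2)$-connected. Its identity map therefore extends, one simplex at a time, to a retraction $K^{(j-1)}\to T$. Composing with $f$ gives a $k$-selection on $K^{(j-1)}$, because every output is acceptable off $T$. By (6), $j_k\ge j$. □

**Proof of Corollary 2.** A wedge of $(k-1)$-spheres is $(k-2)$-connected, and $\pi_{k-1}(S^{k-1})\ne0$. So $j_k\ge k$, and the value $k$ occurs. Finite sets have no homotopy above degree zero and graphs have none above degree one, which gives (i).

For $k\ge3$, Hilton's theorem (1955) expresses $\pi_i$ of a finite wedge of $(k-1)$-spheres as a direct sum of groups $\pi_i(S^{w(k-2)+1})$ with $w\ge1$. Every $w$ appears if the wedge has at least two spheres. For $k=3$, the choice $w=j-2$ gives the summand $\pi_{j-1}(S^{j-1})=\mathbb Z$, which proves (ii).

Let $k\ge8$. For $0\le m\le5$ the group $\pi_{k-1+m}(S^{k-1})$ is stable, and its values are $\mathbb Z,\mathbb Z_2,\mathbb Z_2,\mathbb Z_{24},0,0$. For $m=6$ it is $\mathbb Z_2$ (Toda, 1962). The spheres with $w\ge2$ have dimension at least $2k-3>k+4$, so they contribute nothing when $m\le5$. This proves (iii). □

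## D PROOF OF THEOREM 3

Let $f_{t,i}$ be the largest probability of a single output under the seed $r_{t,i}$. Two runs with this seed agree with probability at most $f_{t,i}$. Hence $\mathbb E(1-f_{t,i})\le1/20$, and $\mathbb P(f_{t,i}\ge0.9)\ge1/2$. Let $N_t$ be the first $i$ with $f_{t,i}\ge0.9$. The $N_t$ are independent geometric variables with $\mathbb EN_t\le2$ and $\mathbb EN_t^2\le6$.

Call a base seed *bad* if it is of the kind counted by $\delta$. The event $\{N_t\ge i\}$ depends only on earlier seeds. So the probability that some $r_{t,i}$ with $i\le N_t$ is bad is at most $2k\delta$. The probability that some $N_t$ exceeds $T$ is at most $k2^{-T}$. We charge both events to failure.

For the analysis, define the frequencies also for $i>T$. Let $\Delta$ be the largest difference between the frequency and the probability of an output, over both analysts, all outputs, all $t$ and all $i\le N_t$.

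Suppose $\Delta<0.05$. Both analysts then stop stream $t$ by step $N_t$. Every candidate has probability above $0.55$ under its seed, so it is acceptable and is determined by that seed. If $A$'s announced stream has margin above $2\Delta$, then $B$ stops that stream at the same step, and the protocol succeeds. Otherwise all $k$ of $A$'s margins are at most $2\Delta$. In that case every $t$ has some $i\le N_t$ with $|\hat f^A_{t,i}-u_{t,i}|\le2\Delta$.

The variables $N_t$, $\Delta$ and $\hat f^A_{t,i}$ do not depend on the thresholds. Conditionally on them, the last event has probability at most $\prod_t(20N_t\Delta)$. This product is at least one when $\Delta\ge0.05$. Therefore
$$\mathbb P(\text{failure})\le\mathbb E\Big[(20\Delta)^k\prod_tN_t\Big]+k2^{-T}+2k\delta.$$

Embed $\mathcal Y$ measurably in $\mathbb R$. For one analyst and one base seed, the DKW inequality (Massart, 1990) bounds the probability of a frequency error above $x$ by $2e^{-Tx^2/2}$. The $k$-th moment of that error is thus at most $(Ck/T)^{k/2}$. Bounding a maximum by a sum gives
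$$\mathbb E[\Delta^k\mid\text{base seeds}]\le2\Big(\sum_tN_t\Big)(Ck/T)^{k/2}.$$
Finally, $\mathbb E[(\sum_tN_t)\prod_tN_t]\le6k\,2^{k-1}$ and $k2^{-T}\le(Ck/T)^{k/2}$. Enlarging $C$ completes the proof. □

## E PROOFS OF THEOREM 4 AND PROPOSITION 1

**Order-statistic facts.** For a sample of size $m\ge1/v$, the coverage $U$ of the conformal cutoff is the order statistic of rank $\lceil p(m+1)\rceil\le m$ among $m$ uniforms. Its mean is within $1/m$ of $p$, and its variance is at most $v/m+1/m^2$. Hence
$$\mathbb E(U-p)^2\le3v/m.\tag{7}$$
Let $2/m\le a\le v$. Each of the events $U>p+a$ and $U<p-a$ forces a binomial variable of variance at most $2mv$ to deviate from its mean by at least $ma/2$. Bernstein's inequality gives
$$\mathbb P(|U-p|\ge a)\le2e^{-ma^2/(18v)}.\tag{8}$$

**Approximate coverage units.** Following Anonymous (2026), we round in the units of a public map. Call a right-continuous nondecreasing $G:\mathbb R\to[0,1]$ an *$s$-ruler* for $F$ if, for all $t\le t'$,
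$$\tfrac12\big(F(t')-F(t)\big)-s\ \le\ G(t')-G(t)\ \le\ 2\big(F(t')-F(t)\big)+s.\tag{9}$$
In regime (S), the uniform distribution function is a $0$-ruler.

In regime (P), let $G$ be the pilot's empirical distribution function. Cut the line into $L:=\lceil3/s\rceil$ intervals of $F$-mass $1/L$. By Chernoff's bound, each holds a pilot fraction in $[\frac1{2L},\frac3{2L}]$, except with total probability $2Le^{-n_p/(12L)}$. Up to null sets, an interval of mass $x$ contains at least $Lx-2$ of these intervals and is covered by at most $Lx+2$. This gives (9). So all $d$ pilot maps are $s$-rulers with probability at least $1-\rho/3$ once
$$n_p\ge12L\log(6dL/\rho).\tag{10}$$

**Lemma 4 (Rounding, after Kindler et al., 2008).** *For $b>0$ there is a random map $\mathrm{rd}:[0,1]^d\to\mathbb R^d$ with $\|\mathrm{rd}(x)-x\|_\infty\le b$ for all $x$, and with $\mathbb P(\mathrm{rd}(x)\ne\mathrm{rd}(x'))\le\pi\|x-x'\|_2/b$.*

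*Proof.* Let $f(z):=b^{-d}\prod_c\cos^2(\pi z_c/(2b))$ on $[-b,b]^d$, and $f:=0$ elsewhere. This is a probability density. The partial derivatives of $\sqrt f$ are orthogonal in $L^2$ and have norm $\pi/(2b)$. So the total variation distance $\zeta$ between $f(\cdot-x)$ and $f(\cdot-x')$ satisfies
$$\zeta\le\|\sqrt f(\cdot-x)-\sqrt f(\cdot-x')\|_2\le\pi\|x-x'\|_2/(2b).$$
Draw i.i.d. uniform points $(z_i,h_i)$ in $[-b,1+b]^d\times[0,b^{-d}]$. Let $\mathrm{rd}(x)$ be the first $z_i$ with $h_i<f(z_i-x)$. The points are almost surely dense, so this is defined for all $x$. Two inputs have the same image if the first point accepted by either is accepted by both. That has probability $(1-\zeta)/(1+\zeta)\ge1-2\zeta$. □

**Proof of Theorem 4.** Put $b:=\varepsilon/11$, $s:=b/(1000\sqrt d)$ and $n_0:=\lceil v/s^2\rceil$. Then $1/s\le n_0\le Cdv/\varepsilon^2$, and the pilot size in regime (P) satisfies (10). Condition on the pilot, and suppose that each $G_c$ is an $s$-ruler for $F_c$.

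*Step 1: The base rule.* On a batch of $n_0$ scores per class, let $x_c$ be the value of $G_c$ at the batch's conformal cutoff. The base rule outputs $z:=\mathrm{rd}(x)$. Choose $q_c$ with $F_c(q_c)=p$, and put $x_c^*:=G_c(q_c)$. By (7) and (9),
$$\big(\mathbb E(x_c-x_c^*)^2\big)^{1/2}\le2\sqrt3\,s+s\le5s,\qquad\text{so}\qquad\mathbb E\|x-x^*\|_2\le b/200.$$
By Lemma 4, two runs differ with probability at most $\pi/100<1/20$. Call $z$ acceptable if $\|z-x^*\|_\infty\le2b$. By Markov's inequality this has probability at least $199/200$ under every seed.

Apply Theorem 3 with $\delta=0$ and $T:=\lfloor n/n_0\rfloor\ge Ck\rho^{-2/k}$. Both analysts obtain the same acceptable $z$, except with probability $\rho/3$.

*Step 2: The thresholds.* Each analyst sets $t_c:=\inf\{t:G_c(t)>z_c+3b\}$ and deploys $\tau_c:=\max\{t_c,\widetilde\tau_c\}$. This proves (i).

If $z$ is acceptable, then $x_c^*+b\le z_c+3b\le x_c^*+5b$, and so $t_c\ge q_c$. For $q_c\le t<t_c$, (9) gives $F_c(t)\le p+10b+2s\le p+\varepsilon<1$. Hence $t_c$ is finite and $F_c(t_c)\le p+\varepsilon$. Right-continuity gives $G_c(t_c)\ge x_c^*+b$, and (9) then gives $F_c(t_c)\ge p+b/3$.

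*Step 3: The local cutoff rarely binds.* By (8), some analyst has $F_c(\widetilde\tau_c)\ge p+b/3$ in some class with probability at most $4d\,e^{-nb^2/(162v)}$. We have $nb^2/v\ge10^6dT$ and $T\ge k\rho^{-2/k}\ge1+2\log(1/\rho)$, so this probability is at most $\rho/3$. Outside the three exceptional events, both analysts deploy $(t_c)_c$. This proves (ii). □

**Proof of Proposition 1.** Put $a:=\varepsilon/(60d)$ and use $a$-rulers. By (8) and (10), with probability at least $1-\rho$ the maps are $a$-rulers and all $2d$ cutoffs have coverage within $a$ of $p$. Each level $x_c:=G_c(\widetilde\tau_c)$ is then within $3a$ of $G_c(q_c)$, so the two analysts' levels differ by at most $6a$.

Consider the $d+1$ grids $13a\,(t+(d+1)\mathbb Z)$ for $t=0,\dots,d$. Each of $A$'s $d$ levels is within $6a$ of at most one grid. Analyst $A$ announces a grid that is farther than $6a$ from all of them. Each analyst rounds $x_c$ up to a point $z_c$ of that grid and deploys $\tau_c:=\inf\{t:G_c(t)>z_c\}$, which is always at least $\widetilde\tau_c$. On the event above the two vectors $z$ coincide, and (9) gives
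$$p-a\le F_c(\tau_c)\le p+2\big(4+13(d+1)\big)a\le p+\varepsilon.\qquad\square$$

## F PROOF OF THEOREM 5

By Lemma 1 it suffices to treat list rules, at the cost of changing $c_0$.

*Step 1: The hard family.* We use a product of two-piece laws like those of Anonymous (2026). For $\theta\in[0,1]^d$ put $m_c:=p+4\varepsilon(\theta_c-\frac12)$. Let class $c$ have density $m_c/p$ on $[0,p)$ and $(1-m_c)/\alpha$ on $[p,1]$. Since $\varepsilon\le v/4$, these densities lie in $[\frac12,\frac32]$, and $m_c(1-m_c)\ge v/2$.

Replace the output $\tau$ by $y\in\{0,1\}^d$ with $y_c:=\mathbf 1\{\tau_c<p\}$. Because $F_c(p)=m_c$, an acceptable $\tau$ gives a $y$ that is *consistent* with $\theta$: it has $y_c=0$ whenever $\theta_c<\frac14$, and $y_c=1$ whenever $\theta_c>\frac34$. We obtain a $k$-list rule for consistent outputs with failure probability at most $\rho$.

Let $P_\theta$ be the law of the analyst's own input. The likelihood ratio depends only on the indicators of $[0,p)$, so
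$$\int\Big(\frac{dP_{\theta'}}{dP_\theta}\Big)^2dP_\theta=\prod_c\Big(1+\frac{(m_c-m_c')^2}{m_c(1-m_c)}\Big)^n\le\exp\Big(\frac{32n\varepsilon^2\|\theta-\theta'\|_2^2}{v}\Big).$$
Put $\gamma:=\min\{\frac14,\sqrt{kv/(32n\varepsilon^2)}\}$. By Cauchy–Schwarz, every event $E$ satisfies
$$P_\theta(E)\ge e^{-k}P_{\theta'}(E)^2\qquad\text{when }\|\theta-\theta'\|_2\le\gamma.\tag{11}$$

*Step 2: A map of the cube.* Fix the seed and the pilot. Let $\varphi_y(\theta)$ be the probability of output $y$ under $P_\theta$, and let $e(\theta)$ be the conditional list failure probability. Define
$$\eta:=\frac{e^{-k}}{4k^2}\ge(4e)^{-k},\qquad B:=\{\theta:e(\theta)\ge\eta\}.$$
Let $S_y$ be the set of $\theta$ for which $y$ is consistent and $\varphi_y(\theta)\ge1/(2k)$. Put $h_y(\theta):=(1-\operatorname{dist}(\theta,S_y)/\gamma)_+$, with Euclidean distance, and $h_y:=0$ if $S_y$ is empty.

At each $\theta$, sort these values as $h_{(1)}\ge h_{(2)}\ge\cdots$. Let $\bar y_i$ be the average of the first $i$ outputs in that order. Define
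$$\Phi(\theta):=\theta+\sum_{i=1}^k\big(h_{(i)}-h_{(i+1)}\big)(\bar y_i-\theta).$$
The $i$-th coefficient vanishes whenever a tie makes $\bar y_i$ ambiguous. So $\Phi$ is a continuous, piecewise polynomial function of $\theta$ and the $h_y$, and it is Lipschitz in $\theta$. Its value is a convex combination of $\theta$ and outputs with $h_y(\theta)>0$. It has two further properties.

(a) *$\Phi$ maps each facet of the cube into itself.* Suppose $\theta_c=0$ and $h_y(\theta)>0$. Then some $\theta'\in S_y$ has $\theta'_c<\gamma\le\frac14$, so $y_c=0$. Hence $\Phi_c(\theta)=0$. The case $\theta_c=1$ is symmetric.

(b) *For $\theta\notin B$, the point $\Phi(\theta)$ is a convex combination of at most $k$ vertices of the cube.* Let $L$ be a list of at most $k$ consistent outputs with probability above $1-\eta$. Some member has $\varphi_y(\theta)\ge1/(2k)$, so $h_{(1)}=1$. By (11), every $y$ with $h_y(\theta)>0$ has $\varphi_y(\theta)\ge\eta$, and so belongs to $L$. Thus $h_{(k+1)}=0$, and the coefficient of $\theta$ in $\Phi(\theta)$ vanishes.

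*Step 3: Every $k$-dimensional slice meets $B$.* Fix $I\subseteq\{1,\dots,d\}$ with $|I|=k$, and fix the coordinates outside $I$. By (a) and the Poincaré–Miranda theorem, the map $\theta_I\mapsto\Phi_I(\theta)$ is onto $[0,1]^I$. By (b), the points outside $B$ are sent into finitely many simplices of dimension at most $k-1$, which form a null set. The area formula for Lipschitz maps therefore gives
$$\int_{[0,1]^I}\mathbf 1_B(\theta)\,\big|\det(D\Phi)_{I,I}\big|\,d\theta_I\ \ge\ 1.\tag{12}$$

*Step 4: The sum of the principal minors.* Lipschitz maps that agree on a set have the same derivative almost everywhere on it. So at almost every $\theta$ we may differentiate $\Phi$ with the order of the outputs held fixed. Summation by parts gives
$$D\Phi=(1-h_{(1)}+h_{(k+1)})\,\mathrm{Id}+(\bar y_1-\theta)\nabla h_{(1)}^{\top}+\sum_{i=2}^k(\bar y_i-\bar y_{i-1})\nabla h_{(i)}^{\top}-(\bar y_k-\theta)\nabla h_{(k+1)}^{\top}.$$
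Here $\|\nabla h_y\|_2\le1/\gamma$ and $\|\bar y_i-\bar y_{i-1}\|_2\le\sqrt d/i$. Put $a:=\sqrt d/\gamma$. Then $D\Phi=\sum_lu_lw_l^\top$ with $\|u_l\|_2\|w_l\|_2\le x_l$. The list $(x_l)$ consists of $d$ ones, the numbers $a/1,\dots,a/k$, and one more $a$.

Let $U$ and $W$ be the matrices with columns $u_l$ and $w_l$. For a set $J$ of $k$ columns, the Cauchy–Binet formula and Hadamard's inequality give $\sum_I(\det U_{I,J})^2\le\prod_{l\in J}\|u_l\|_2^2$, and likewise for $W$. Applying Cauchy–Binet again and then Cauchy–Schwarz, we get for every $t>0$
$$\sum_I\big|\det(D\Phi)_{I,I}\big|\le\sum_J\sum_I|\det U_{I,J}|\,|\det W_{I,J}|\le\sum_J\prod_{l\in J}x_l\le t^{-k}\prod_l(1+tx_l).$$
Take $t:=k/(d+a)$. The last product is at most
$$e^k(1+k)\prod_{i=1}^k\Big(1+\frac ki\Big)=e^k(1+k)\binom{2k}k\le(8e)^k.$$
Hence, almost everywhere,
$$\sum_I\big|\det(D\Phi)_{I,I}\big|\le M:=\Big(\frac{8e(d+a)}k\Big)^k.\tag{13}$$

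*Step 5: Averaging over the pilot.* The pilot $z=(z_c)_c$ has density $\psi_\theta(z)=\prod_c\psi_{\theta_c}(z_c)$. Each factor is log-concave in $\theta_c$, so it is at least $\psi_*(z_c):=\min\{\psi_0(z_c),\psi_1(z_c)\}$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) gives
$$\omega:=\int\psi_*\ \ge\ \tfrac12e^{-\mathrm{KL}(\psi_0\|\psi_1)}\ \ge\ \tfrac12e^{-32n_p\varepsilon^2/v}.$$
Without a pilot, take $\psi\equiv1$ and $\omega=1$. For each seed and pilot, (12), (13) and Fubini's theorem give
$$M\int_B\psi_\theta(z)\,d\theta\ \ge\ \sum_I\ \prod_{c\in I}\psi_*(z_c)\prod_{c\notin I}\int_0^1\psi_{\theta_c}(z_c)\,d\theta_c.$$
Integrate over $z$ and the seed. The right side becomes $\binom dk\omega^k\ge(d\omega/k)^k$. On the left, Markov's inequality shows that each $\theta$ lies in $B$ with probability at most $\rho/\eta$. Thus $M\rho/\eta\ge(d\omega/k)^k$, and so
$$\rho^{1/k}\ \ge\ \frac{\omega}{32e^2\,(1+a/d)}.$$
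Since $a/d=1/(\gamma\sqrt d)\le\max\{4,\ \varepsilon\sqrt{32n/(kdv)}\}$, this is the claimed bound. □
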